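# A sharp multiple testing exponent for adaptive pattern searches in large cohorts with bounded conditional genotype frequencies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** A search for discriminating genotype patterns scores a small part of a huge space, and chooses that part by looking at the phenotype. Correcting only for the scored patterns ignores this choice. Correcting for the entire space charges for patterns that the search had little chance of reaching. We ask how many tests such a search effectively performs.

**Results:** Suppose that each of $m$ features has probability at most $\alpha<1$ given all other loci, and that a binary phenotype is assigned at random. Consider any adaptive search that sees the phenotype only through the exact scores of $Q$ patterns. We prove that, in the limit of a large cohort, it reaches a hypergeometric $p$-value below $\delta^{1+\eta}m^{-C}Q^{-(1+\eta)/(1-\alpha)}$ with probability at most $\delta$. Here $\eta>0$ is arbitrary, $C$ depends only on $\alpha$ and $\eta$, and patterns may have any length. The exponent $1/(1-\alpha)$ is optimal, and a power of $m$ is necessary. For quantitative traits with normal noise, an analogous bound holds in finite cohorts, for patterns whose expected size exceeds $Q$ by a polylogarithmic factor.

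## 1 INTRODUCTION

Association studies often look for combinations of genotypes that separate one phenotypic group from the rest. Most combinations are never examined, and this complicates the interpretation of those that are found.

Yosef *et al.* (2007) formulated this task as the discriminating pattern problem on a bipartite graph of individuals and features. Their greedy algorithm records the feature subsets it visits in a hash table. They assess significance by rerunning it on permuted labels, and separately estimate how many significant patterns exist in a random graph. This suggests a question: does the amount of work done by a search limit the significance it can extract from noise, whatever its strategy?

Traditionally, one corrects for the whole pattern space (Webb, 2007), for its testable part (Terada *et al.*, 2013), or for its best score under permutation (Llinares-López *et al.*, 2015). Alternatively, one reruns a fixed algorithm on randomized data (Hanhijärvi *et al.*, 2009). Quinlan and Cameron-Jones (1995) observed empirically that more extensive search yields more spurious rules. The closest theoretical result known to us is that of Wager and Walther (2015). They showed that with $n$ samples and $m$ weakly dependent variables, the largest standardized error over all leaves of regression trees has order $\sqrt{\log n\log m}$. That bound does not take the cost of finding a leaf into account.

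A possible approach is to count queries, as in adaptive data analysis. However, for sufficiently rich classes of Gaussian queries the squared error grows as $\sqrt Q$, even if the answers are optimally perturbed (Wang *et al.*, 2016). Sharp limits on adaptive search are known for Gaussian fields on trees (Addario-Berry and Maillard, 2018). They use the independence of separate branches, whereas a pattern is strongly correlated with many others and can be approached from many directions.

In this work, we answer the question for large cohorts in which every feature has conditional frequency at most $\alpha<1$. In the worst case, $Q$ adaptive evaluations amount to $Q^{1/(1-\alpha)}$ tests, up to a polynomial in the number of features and an arbitrarily small loss in the exponent. The main step bounds the number of patterns that can lie near a subspace of dimension $Q$. Finally, we give finite-cohort versions for sufficiently frequent patterns, when the trait has normal noise or the scores are perturbed.

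Section 2 defines the model and Section 3 develops the approach. Section 4 states the results, which are proved in the appendices.

## 2 PROBLEM DEFINITION

Let $P$ be a cohort of $n$ individuals. Each individual $p$ has a genotype $X_p$, drawn independently from a distribution $\mu$. A genotype $X=(X^1,\dots,X^\ell)$ assigns one of finitely many states to each locus. A *feature* is a pair $(i,s)$ of a locus and a state. We fix a set $F$ of $m\ge2$ features, which need not include all states. A bipartite graph joins individuals to their features.

A *pattern* is a non-empty set $A\subseteq F$ whose features occur together with probability $\pi_A>0$. Let $P_A$ be the set of individuals having all these features, and let $n_A=|P_A|$. For a phenotypic group $P^+\subseteq P$, let $n_A^+=|P_A\cap P^+|$. As in Yosef *et al.* (2007), the weight of $A$ is $W(A)=2n_A^+-n_A$, and its hypergeometric score is

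$$\mathrm{HG}(A)=\sum_{j\ge n_A^+}\binom{|P^+|}{j}\binom{n-|P^+|}{n_A-j}\Big/\binom{n}{n_A}.$$

DEFINITION 1. *Let $0<\alpha<1$. The model is $\alpha$-bounded if, for every $(i,s)\in F$, almost surely*
$$\Pr(X^i=s\mid X^j,\ j\ne i)\le\alpha .$$

In such a model $\pi_A\le\alpha^{|A|}$. An example is the *independent model*, in which each locus carries one feature, present independently with probability $\alpha$. This is the random graph in Appendix B of Yosef *et al.* (2007).

DEFINITION 2. *A $Q$-search evaluates $Q$ patterns in sequence, learning $n_A^+$ exactly for each. Its choices may depend on $\mu$, the graph, $|P^+|$, earlier answers and private randomness. Its computation time is unlimited.*

An evaluation determines both $W(A)$ and $\mathrm{HG}(A)$. Thus the definition covers greedy, beam and local searches that are guided by either score.

Logarithms are natural, and all projections are orthogonal. We write $\bar\Phi$ for the upper tail of the standard normal distribution.

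## 3 ANALYTICAL APPROACH

### 3.1 Patterns near a subspace

Represent a pattern by the unit vector $u_A=1_A/\sqrt{\pi_A}$ in $L^2(\mu)$, where $1_A$ indicates the genotypes satisfying $A$. In a large cohort, random labels behave like a Gaussian vector in this space, and $Q$ evaluations reveal its projection on a subspace of dimension at most $Q$. A search can therefore anticipate the score of $A$ only if $u_A$ has a substantial projection on that subspace. The next lemma shows that there are few such patterns.

LEMMA 1. *In an $\alpha$-bounded model, let $\mathcal X$ be a set of $M\ge 1$ patterns and let $\Pi$ be a projection of rank at most $Q$. Suppose that $\sum_{A\in\mathcal X}\|\Pi u_A\|^2\ge\beta M$, where $0<\beta\le1$. Then, for every $0<\lambda\le1$,*

$$(1-\alpha)\log M\le(1+\lambda)\log\frac{eQ}{\beta}+\Big(1+\frac1\lambda\Big)\log(m+1)\log\frac1\beta .$$

The proof is in Appendix A. The lemma can be viewed as a spectral counterpart of Shearer's inequality (Chung *et al.*, 1986). Our use of the Lieb–Thirring inequality to bound trace powers one coordinate at a time follows an idea of King (2003).

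### 3.2 Significance assessment

The subspace chosen by a search depends on the labels, so Lemma 1 cannot be inserted directly into a union bound. Instead, we charge each pattern for the noise that it collects after coming near the subspace. The tools are the standard exponential martingale and a decomposition into scales.

LEMMA 2. *Let $0<\varepsilon,\delta<1$, and let $(x_A)$ be a finite family of vectors of norm at most 1. Suppose that, for every $j\ge1$ and every projection $\Pi$ of rank at most $Q$, at most $e^{\Lambda_j}$ indices satisfy $\|\Pi x_A\|^2>\varepsilon^j$, where $\Lambda_j\ge0$.*

*Let $(\mathcal F_t)$ be a filtration. Let $e_1,\dots,e_Q$ be mutually orthogonal random vectors of norm 0 or 1, with $e_t$ being $\mathcal F_{t-1}$-measurable. Let $\xi_t$ be $\mathcal F_t$-measurable and standard normal given $\mathcal F_{t-1}$. Then, with probability at least $1-\delta/4$, every $A$ satisfies*

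$$\sum_{t=1}^Q\xi_t\langle e_t,x_A\rangle\le\sum_{j\ge1}\sqrt{2\varepsilon^{j-1}\big(\Lambda_j+j\log(8/\delta)\big)}.\tag{1}$$

*Proof.* Fix $A$ and put $v_t=\sum_{i\le t}\langle e_i,x_A\rangle^2\le1$. This quantity is $\mathcal F_{t-1}$-measurable. Let $Y_j$ be the part of the left side of (1) coming from steps with $\varepsilon^j<v_t\le\varepsilon^{j-1}$. Let $V_j\le\varepsilon^{j-1}$ be the sum of $\langle e_t,x_A\rangle^2$ over these steps. The left side of (1) equals $\sum_jY_j$.

For $a>0$, the variable $\mathcal E=\exp(aY_j-a^2V_j/2)$ has mean 1. It equals 1 outside the event $R_A=\{v_Q>\varepsilon^j\}$, so $\mathrm E[\mathcal E1_{R_A}]=\Pr(R_A)$. For $y>0$, taking $a=y/\varepsilon^{j-1}$ gives

$$\Pr(Y_j>y)\le \exp\big(-y^2/(2\varepsilon^{j-1})\big)\Pr(R_A).$$

By hypothesis, $\sum_A\Pr(R_A)\le e^{\Lambda_j}$. Take $y$ to be the $j$th term on the right of (1). Summing over $A$ and $j$ bounds the failure probability by $\sum_j(\delta/8)^j\le\delta/4$. ∎

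We now fix the constants. Given $\alpha$ and $\eta>0$, choose $0<\varepsilon\le\min\{1-\alpha,1/8\}$ such that $(1+\varepsilon)^2/(1-\sqrt{2\varepsilon})^2\le1+\eta$. Let $\Lambda$ be the upper bound on $\log M$ in Lemma 1 for $\lambda=\varepsilon$ and $\beta=\varepsilon^2$. For $\beta=\varepsilon^{2j}$ the bound is at most $j\Lambda$. When $\Lambda_j=j\Lambda$, the inequality $j\le2^{j-1}$ shows that the right side of (1) is at most

$$z=\frac{\sqrt{2(\Lambda+\log(8/\delta))}}{1-\sqrt{2\varepsilon}}.$$

Define

$$h=(1+\eta)\Big(\frac{\log Q}{1-\alpha}+\log\frac1\delta\Big)+C\log m,\qquad K=\frac{\sqrt{96/\varepsilon}}{1-\sqrt\varepsilon}.$$

Both $-\log\bar\Phi(z+1)$ and $(z+K)^2/2$ are at most $(1+\varepsilon)z^2/2$ plus a constant depending only on $\varepsilon$. Since $m\ge2$, we can therefore fix $C=C(\alpha,\eta)$ so that, for all $m$, $Q$ and $\delta$,

$$\bar\Phi(z+1)>e^{-h}\qquad\text{and}\qquad z+K\le\sqrt{2h}.\tag{2}$$

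## 4 RESULTS

### 4.1 A threshold for large cohorts

THEOREM 1. *Fix an $\alpha$-bounded model, $Q\ge1$, $\eta>0$ and $0<\delta<1$. Let $P^+$ be a uniformly random subset of prescribed size, independent of the genotypes, with $|P^+|/n\to\tau\in(0,1)$. Then*

$$\limsup_{n\to\infty}\ \sup_{Q\text{-searches}}\Pr\Big(\text{some evaluated }A\text{ has }\mathrm{HG}(A)\le\frac{\delta^{1+\eta}}{m^{C}\,Q^{(1+\eta)/(1-\alpha)}}\Big)\le\delta .$$

In particular, in this limit a search with polynomially many evaluations in $m$ finds only polynomially small $p$-values, however long its patterns are. The threshold also applies to searches that cannot be rerun, such as an analyst's interactive exploration with a fixed budget.

### 4.2 Optimality and the performance of greedy search

THEOREM 2. *Consider the independent model, with a uniformly random half of the cohort labelled positive. The following hold with probability tending to 1, as first $n\to\infty$ and then $m\to\infty$.*

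*(a) Fix $0<\eta<1$ and a sufficiently large integer $d$. Some search with $Q=m^d$ evaluates a pattern with $\mathrm{HG}(A)\le Q^{-(1-\eta)/(1-\alpha)}$. Only its last evaluation is adaptive.*

*(b) Fix a depth $\phi$ and a number*
$$\gamma<\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\,\big(1-\alpha^{\phi/2}\big)^2 .$$
*Starting from the empty set, add $\phi$ features one at a time, each maximizing the weight. The resulting pattern has $\mathrm{HG}(A)\le m^{-\gamma}$.*

By part (a), with $d$ large, no exponent below $1/(1-\alpha)$ is valid in Theorem 1, whatever the value of $C$.

The path in part (b) takes at most $\phi m$ evaluations. As $\phi$ grows, its exponent tends to $(1+\sqrt\alpha)^2/(1-\alpha)$. Hence the power of $m$ in Theorem 1 cannot be omitted.

This path is among those followed by the algorithm of Yosef *et al.* (2007). For $\alpha=0.6$ and their depth $\phi=5$, it reaches $m^{-4}$, although the whole algorithm makes only $O(m^2)$ evaluations. A Bonferroni correction for the evaluated patterns would thus fail. Their permutation procedure is not affected.

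### 4.3 Treatment of linkage and missing data

Yosef *et al.* discard features carried by more than 60% of the individuals. For independent loci, the same restriction on population frequencies gives a $0.6$-bounded model, and the exponent is $2.5$.

They also treat missing entries as absent edges. If entries go missing independently of each other and of the genotypes, at a rate $\omega\in(0,1)$, the observed model is $(1-\omega)$-bounded under arbitrary linkage disequilibrium. Theorem 1 then applies with $1/(1-\alpha)=1/\omega$.

Marginal frequencies alone do not suffice. Suppose an individual has no features with probability $1-\alpha$, and otherwise has all features except one, chosen uniformly. The $m$ single-feature evaluations determine the number of positives in each of the $m$ classes defined by the absent feature. One more pattern retains exactly the classes with an excess of positives. In a large cohort its standardized excess has order $\sqrt m$, so its score is exponentially small in $Q=m+1$.

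### 4.4 Cohorts of finite size

Theorem 1 fixes the features before the cohort grows. The next result lets them grow together. Put

$$T=\frac{\log(m+1)\log n}{\log(1/\alpha)}+\log\frac4\delta .$$

In each part, the search knows the graph and learns about the phenotype only through the stated answers.

THEOREM 3. *Consider an $\alpha$-bounded model and a search making $Q$ evaluations, with $h$ as in Section 3.2.*

*(a) Let the trait be $y_p=\psi(X_p)+g_p$, where $\psi$ is any fixed function and the $g_p$ are independent standard normals, independent of the genotypes. An evaluation returns $\sum_{p\in P_A}y_p$. If $n_0\ge QT^3$, then with probability at least $1-\delta$, every evaluated pattern with $n\pi_A\ge n_0$ satisfies*
$$\Big|\sum_{p\in P_A}g_p\Big|\le\sqrt{2hn_A}.$$

*(b) Let the labels be independent fair coin flips, independent of the genotypes. Suppose the search is confined to patterns with $\min\{n_A,n\pi_A\}\ge n_0\ge QT^3$. An evaluation returns $W(A)/\sqrt{n_A}$ plus fresh $N(0,\sigma^2)$ noise, where $\sigma>0$. Then every evaluated pattern satisfies*
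$$|W(A)|/\sqrt{n_A}\le\sqrt{2h}+2\sigma\sqrt{2\log(2Q/\delta)},$$
*except with probability $3\delta+O\big(n\,(Q/(n_0\sigma^2))^{3/2}\big)$, where the implied constant is absolute.*

*(c) Whatever the value of $C$, there is a constant $c_0>0$ for which (a) becomes false if its condition on $n_0$ is replaced by $n_0\ge c_0Q$.*

Part (a) gives simultaneous confidence intervals for the average of $\psi$ over each frequent evaluated group $P_A$, also when true effects are present. For fixed $\alpha$ and $\delta$, their standardized width has order $\sqrt{\log Q+\log m}$. This compares with $\sqrt{\log n\log m}$ for uniform bounds of the Wager–Walther type. By part (c), the size requirement is optimal up to a factor of order $T^3$.

## 5 CONCLUSIONS

In large cohorts with bounded conditional feature frequencies, adaptivity raises the effective number of tests to a fixed power, up to a polynomial in the number of features. The optimal power is $1/(1-\alpha)$, and a single adaptive step already approaches it.

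The results have several limits. We have not optimized $C$, and the bounds do not provide a usable threshold for a cohort as small as the 72 patients of Yosef *et al.* (2007). Searches that inspect individual labels are outside the model. For exact answers and a binary phenotype, we have proved only the large-cohort statement. Whether it holds under the size condition of Theorem 3(a) remains open.

## APPENDIX A

### Number of patterns near a subspace

We use the inequality of Lieb and Thirring (1976): $\operatorname{tr}(XY)^k\le\operatorname{tr}(X^kY^k)$ for positive semidefinite matrices $X,Y$ and integers $k\ge1$.

LEMMA 3. *Let $S_0,\dots,S_q$ be positive semidefinite matrices with ranges in subspaces $H_0,\dots,H_q$. Suppose that $H_1,\dots,H_q$ are mutually orthogonal, and that $\langle x,y\rangle^2\le\alpha\|x\|^2\|y\|^2$ whenever $x\in H_0$, $y\in H_s$ and $s\ge1$. Let $p_0,\dots,p_q>0$ have sum at most 1. Then, for $0<\theta<1$,*

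$$\operatorname{tr}\Big(\sum_sS_s\Big)^{1+\theta}\le\sum_s\big(1-\alpha+\alpha p_s^{-\theta}\big)\operatorname{tr}S_s^{1+\theta}.$$

*Proof.* Let $a_{s1}\ge a_{s2}\ge\cdots$ be the eigenvalues of $S_s$. Put $B_s=S_s(I+S_s)^{-1}$, with eigenvalues $b_{sj}=a_{sj}/(1+a_{sj})$. Let $S_*$ and $B_*$ be the sums of the $S_s$ and the $B_s$ over $s\ge1$. By orthogonality, $B_*=S_*(I+S_*)^{-1}$, and so

$$I+S_0+S_*=(I+S_0)(I-B_0B_*)(I+S_*).$$

Taking determinants and applying the Lieb–Thirring inequality,

$$D:=\sum_s\log\det(I+S_s)-\log\det\Big(I+\sum_sS_s\Big)=\sum_{k\ge1}\frac{\operatorname{tr}(B_0B_*)^k}{k}\le\sum_{k\ge1}\sum_{s\ge1}\frac{\operatorname{tr}(B_0^kB_s^k)}{k}.$$

Let $(x_i)$ and $(y_j)$ be orthonormal eigenvectors of $S_0$ and $S_s$ for their non-zero eigenvalues. The matrix $\big(\langle x_i,y_j\rangle^2/\alpha\big)$ has row and column sums at most 1. The rearrangement inequality therefore gives

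$$\operatorname{tr}(B_0^kB_s^k)=\sum_{i,j}b_{0i}^kb_{sj}^k\langle x_i,y_j\rangle^2\le\alpha\sum_j(b_{0j}b_{sj})^k .$$

Thus $D\le-\alpha\sum_j\log\prod_{s\ge1}(1-b_{0j}b_{sj})$. Moreover,

$$\prod_{s\ge1}(1-b_{0j}b_{sj})=\prod_{s\ge1}\frac{1+a_{sj}/(1+a_{0j})}{1+a_{sj}}\ge\frac{1+\sum_{s\ge0}a_{sj}}{\prod_{s\ge0}(1+a_{sj})}.$$

Write $f(x)=x-\log(1+x)$. As the linear terms cancel, we have shown that

$$\operatorname{tr}f\Big(\sum_sS_s\Big)-\sum_s\operatorname{tr}f(S_s)\le\alpha\sum_j\Big[f\Big(\sum_sa_{sj}\Big)-\sum_sf(a_{sj})\Big].$$

Apply this to the matrices $S_s/t$ and integrate against $t^\theta\,dt$ over $t>0$. Since $\int_0^\infty f(x/t)t^\theta dt=c_\theta x^{1+\theta}$ with $0<c_\theta<\infty$, the same inequality holds with $x^{1+\theta}$ in place of $f(x)$. Finally, Hölder's inequality gives $(\sum_sa_{sj})^{1+\theta}\le\sum_sp_s^{-\theta}a_{sj}^{1+\theta}$. ∎

*Proof of Lemma 1.* Put $L=\log(m+1)>1$ and $\theta=\lambda/L<1$. Define $c>0$ by $e^{cL}=1-\alpha+\alpha e^{\lambda}$. The function $x\mapsto\log(1-\alpha+\alpha e^{\theta x})$ is convex and vanishes at 0, so it is at most $cx$ on $[0,L]$. That is,

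$$1-\alpha+\alpha y^{-\theta}\le y^{-c}\qquad\text{for }1/(m+1)\le y\le1.\tag{3}$$

For a set $\mathcal Y$ of patterns, let $S_{\mathcal Y}=\sum_{A\in\mathcal Y}u_Au_A^{\mathsf T}$. Let $m_i$ be the number of features at locus $i$, and put $r_i=1+m_i/(m+1)$. We claim that if all members of $\mathcal Y$ contain the same features at the loci beyond $i$, then

$$\operatorname{tr}S_{\mathcal Y}^{1+\theta}\le|\mathcal Y|^{1+c}(r_1\cdots r_i)^\theta.\tag{4}$$

For $i=0$ there is at most one pattern, and the claim is clear. For $i\ge1$, split a non-empty $\mathcal Y$ into $\mathcal Y_0$, the patterns with no feature at locus $i$, and the sets $\mathcal Y_s$ of patterns containing $(i,s)$, for $s=1,\dots,m_i$.

Let $H_0$ consist of the functions of $(X^j)_{j\ne i}$. For $s\ge1$, let $H_s$ consist of the functions vanishing outside $\{X^i=s\}$. The latter spaces are mutually orthogonal. For $x\in H_0$ and $y\in H_s$, Definition 1 gives

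$$\langle x,y\rangle^2\le\mathrm E\big[x^21_{X^i=s}\big]\,\|y\|^2\le\alpha\|x\|^2\|y\|^2 .$$

Hence Lemma 3 applies to the matrices $S_{\mathcal Y_s}$.

Put $y_s=\max\{|\mathcal Y_s|/|\mathcal Y|,\,1/(m+1)\}$. At least one of the $m_i+1$ fractions $|\mathcal Y_s|/|\mathcal Y|$ is at least $1/(m+1)$, so $\sum_sy_s\le r_i$. Take $p_s=y_s/r_i$. By (3), each non-empty part satisfies

$$1-\alpha+\alpha p_s^{-\theta}\le r_i^\theta y_s^{-c}\le r_i^\theta\big(|\mathcal Y|/|\mathcal Y_s|\big)^c .$$

Lemma 3 and the induction hypothesis now give (4), because $\sum_s|\mathcal Y|^c|\mathcal Y_s|=|\mathcal Y|^{1+c}$.

Since $\prod_ir_i\le e$, Hölder's inequality and (4) yield

$$(\beta M)^{1+\theta}\le\big(\operatorname{tr}\Pi S_{\mathcal X}\big)^{1+\theta}\le Q^\theta\operatorname{tr}S_{\mathcal X}^{1+\theta}\le(eQ)^\theta M^{1+c}.$$

Therefore $(\theta-c)\log M\le\theta\log(eQ/\beta)+\log(1/\beta)$. The lemma follows from

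$$(\theta-c)L=-\log\big(1-(1-\alpha)(1-e^{-\lambda})\big)\ge(1-\alpha)\frac{\lambda}{1+\lambda}.\qquad∎$$

## APPENDIX B

### The large-cohort limit

*Proof of Theorem 1.* For each genotype $x$ in the support of $\mu$, let $n_x$ and $n_x^+$ count its individuals and its positives. By the strong law of large numbers and Fatou's lemma, we may fix a sequence of graphs with $n_x/n\to\mu(x)$. By averaging, we may assume that the searches are deterministic.

Let $H\subset L^2(\mu)$ be the space of mean-zero functions. Define elements of $H$ by

$$g(x)=\frac{n_x^+-n_x|P^+|/n}{\mu(x)\sqrt{n\tau(1-\tau)}},\qquad\bar u_A=\frac{1_A-\pi_A}{\sqrt{\pi_A(1-\pi_A)}}.$$

Evaluating $A$ is equivalent to learning $\langle g,\bar u_A\rangle$. The normal limit of the hypergeometric distribution gives $\mathrm{HG}(A)=\bar\Phi(\langle g,\bar u_A\rangle)+o(1)$, uniformly over labelings and the finitely many patterns. By (2), it suffices to bound the probability that some evaluated pattern has $\langle g,\bar u_A\rangle>z+1$.

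A search might exploit the low-order digits of its exact answers, so we use a local limit. The vector $g$ lies in a translate of $n^{-1/2}\Gamma$. Here $\Gamma$ is the lattice of functions $x\mapsto d_x/(\mu(x)\sqrt{\tau(1-\tau)})$, where the $d_x$ are integers summing to zero. The probability of a value of $g$ is proportional to $\prod_x\binom{n_x}{n_x^+}$. By the de Moivre–Laplace theorem, it is proportional to $(1+o(1))e^{-\|g\|^2/2}$, uniformly on bounded sets.

The laws of $g$ are tight, as their second moments are bounded. So are the laws on the same lattice translates with probabilities exactly proportional to $e^{-\|g\|^2/2}$. The two are therefore at total variation distance $o(1)$. We work with the latter, extending the search arbitrarily to impossible answers.

Apply the Gram–Schmidt process to the vectors $\bar u_A$ of the evaluated patterns, obtaining $e_1,\dots,e_Q$, with $e_t=0$ for a dependent vector. Let $H'$ be the orthogonal complement of $e_1,\dots,e_{t-1}$ in $H$. Given the first $t-1$ answers, the component of $g$ in $H'$ has probabilities proportional to $e^{-\|\cdot\|^2/2}$ on a translate of $n^{-1/2}(\Gamma\cap H')$. This lattice spans $H'$, since $H'$ is defined by equations in the $d_x$ with integer coefficients.

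By convergence of Riemann sums, when $e_t\ne0$ the conditional law of $\langle g,e_t\rangle$ tends to $N(0,1)$. The convergence is uniform over translates. It is thus uniform over histories, as there are finitely many sequences of patterns.

A randomized conditional quantile transform now gives a variable $\xi_t$ that is exactly standard normal given the past, and differs from $\langle g,e_t\rangle$ by $o_P(1)$. When $e_t=0$, draw $\xi_t$ independently. Every evaluated pattern then satisfies

$$\langle g,\bar u_A\rangle=\sum_t\xi_t\langle e_t,\bar u_A\rangle+o_P(1).$$

For a projection $\Pi$ onto a subspace of $H$,

$$\|\Pi u_A\|^2=(1-\pi_A)\|\Pi\bar u_A\|^2\ge\varepsilon\|\Pi\bar u_A\|^2 .$$

By Lemma 1 with $\beta=\varepsilon^{2j}$, the family $(\bar u_A)$ satisfies the hypothesis of Lemma 2 with $\Lambda_j=j\Lambda$. Hence all the sums $\sum_t\xi_t\langle e_t,\bar u_A\rangle$ are at most $z$, with probability at least $1-\delta/4$. ∎

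## APPENDIX C

### Searches that attain small scores

We use the inequality of Slepian (1962). If two centered Gaussian vectors have the same variances, and the covariances of the first are at most those of the second, then the maximum of the first stochastically dominates that of the second.

*Proof of Theorem 2.* As $n\to\infty$, the vector $g$ of Appendix B converges in law to a standard normal vector in $H$. Both searches maximize over finitely many distinct linear forms in $g$, so ties have limiting probability zero, and we may work in the limit. There, $\langle g,u_A\rangle\ge y>0$ implies $\langle g,\bar u_A\rangle\ge y$, and hence a score below $e^{-y^2/2}$.

Put $\chi_f=(1_f-\alpha)/\sqrt{\alpha(1-\alpha)}$ and $\chi_S=\prod_{f\in S}\chi_f$. The variables $g_S=\langle g,\chi_S\rangle$, for $S\ne\emptyset$, are independent standard normals, and

$$u_A=\prod_{f\in A}\big(\sqrt\alpha+\sqrt{1-\alpha}\,\chi_f\big).$$

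(a) Evaluate all patterns with at most $d$ features. This takes fewer than $m^d$ evaluations and reveals every $g_S$ with $|S|\le d$. Let $k=\lfloor(1-\eta/2)d/(1-\alpha)\rfloor$. Then evaluate the pattern of $k$ features that maximizes

$$Y_A=\sum_{S\subseteq A,\ 1\le|S|\le d}\alpha^{(k-|S|)/2}(1-\alpha)^{|S|/2}g_S .$$

Each $Y_A$ has variance $v=\Pr(1\le\mathrm{Bin}(k,1-\alpha)\le d)$. If $|A\cap B|=j$, then $\operatorname{Cov}(Y_A,Y_B)\le vj/k$, because $\binom ji\le\frac jk\binom ki$ for $i\ge1$.

Compare with the variables $\sqrt{v/k}\sum_{f\in A}g_{\{f\}}$, whose covariances equal $vj/k$. Their maximum is attained at the $k$ largest of $m$ independent normals. Slepian's inequality therefore gives $\max_AY_A\ge(1-o_P(1))\sqrt{2vk\log m}$.

Given the earlier answers, $\langle g,u_A\rangle-Y_A$ is centered normal with variance at most 1. Thus the selected pattern has score at most $m^{-vk+o_P(1)}$. As $d\to\infty$ we have $v\to1$, so $vk>(1-\eta)d/(1-\alpha)$ for large $d$.

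(b) With balanced labels, $W(A)=\sqrt n\,\langle g,1_A\rangle$. The greedy step from $A$ therefore maximizes

$$\langle g,u_{A\cup\{f\}}\rangle=\sqrt\alpha\,\langle g,u_A\rangle+\sqrt{1-\alpha}\,\langle g,u_A\chi_f\rangle ,$$

where $u_\emptyset=1$ and $\langle g,u_\emptyset\rangle=0$. For fixed $A$, the vectors $u_A\chi_f$ with $f\notin A$ are orthonormal in $H$. Fix $0<a<1$. For large $m$, the maximum of their inner products with $g$ is below $(1-a)\sqrt{2\log m}$ with probability at most $\exp(-m^a)$.

A union bound covers all sets $A$ with $|A|<\phi$. Hence, with probability tending to 1, the final pattern satisfies

$$\langle g,u_A\rangle\ge(1-a)\sqrt{2(1-\alpha)\log m}\;\frac{1-\alpha^{\phi/2}}{1-\sqrt\alpha}.$$

Taking $a$ small proves the claim. ∎

## APPENDIX D

### Finite cohorts

*Proof of Theorem 3.* (a) Call $A$ *frequent* if $n\pi_A\ge n_0$. Such a pattern has $|A|\le\log n/\log(1/\alpha)$, so there are at most $e^T$ of them. Let $\hat u_A=1_{P_A}/\sqrt{n_A}\in\mathbb R^n$, with $\hat u_A=0$ if $n_A=0$.

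By Bernstein's inequality, a binomial variable with mean $\nu$ deviates from its mean by more than $\sqrt{6\nu T}+3T$ with probability at most $2e^{-3T}$. Apply this to $|P_A\cap P_B|$, whose mean is at most $n\sqrt{\pi_A\pi_B}$. Using only $n_0\ge T$, we find that, except with probability $2e^{-T}\le\delta/2$, all frequent $A,B$ satisfy

$$\Big|\frac{|P_A\cap P_B|}{n\sqrt{\pi_A\pi_B}}-\langle u_A,u_B\rangle\Big|\le\zeta:=6\sqrt{T/n_0}.$$

In particular, $n_A/(n\pi_A)$ is within $\zeta$ of 1. It follows that

$$\big|\langle\hat u_A,\hat u_B\rangle-\langle u_A,u_B\rangle\big|\le4\zeta.\tag{5}$$

Indeed, for $\zeta\le1/2$ the difference is at most $2\zeta/(1-\zeta)$, and otherwise (5) is trivial. Fix a graph satisfying (5). Since $n_0\ge QT^3$, we have $4\zeta\le24/(T\sqrt Q)$.

For any $M$ vectors, the largest total squared projection on a subspace of dimension at most $Q$ is the sum of the top $Q$ eigenvalues of their Gram matrix. By (5), the two Gram matrices of $M$ frequent patterns differ by at most $4\zeta M$ in Frobenius norm. The two sums therefore differ by at most $4\zeta M\sqrt Q\le24M/T$.

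Suppose that $M$ frequent patterns have $\|\Pi\hat u_A\|^2>\varepsilon^j$ for some $\Pi$ of rank at most $Q$. If $\varepsilon^j\ge48/T$, then Lemma 1 applies with $\beta=\varepsilon^{2j}\le\varepsilon^j/2$, and we may take $\Lambda_j=j\Lambda$. For the remaining $j$ we take $\Lambda_j=T$. By (2), the right side of (1) is at most

$$z+\sum_{j:\ \varepsilon^j<48/T}\sqrt{2\varepsilon^{j-1}T}\le z+K\le\sqrt{2h}.$$

Let $e_t$ be the Gram–Schmidt vectors of the indicators of all evaluated patterns, frequent or not. Since $\psi$ and the graph are fixed, each answer is equivalent to a linear measurement of $g=(g_p)$. Hence $\xi_t=\langle g,e_t\rangle$ is standard normal given the past whenever $e_t\ne0$. Otherwise draw $\xi_t$ independently. Applying Lemma 2 to $(\xi_t)$ and to $(-\xi_t)$ proves (a).

(b) We use Lindeberg's replacement method. Extend the answers to real weights $w\in\mathbb R^n$ by $W(A)=\sum_{p\in P_A}w_p$. Put $b=\sigma\sqrt{2\log(2Q/\delta)}$. All noise terms have absolute value at most $b$, except with probability $\delta$.

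For a fixed graph, let $G(w)$ be the probability that some answer exceeds $\sqrt{2h}+b$ in absolute value. A search in part (a) may add the noise itself, so $\mathrm EG(w)\le2\delta$ for standard normal $w$, where the expectation includes the graph.

Write the noise terms as $\sigma\xi_t$, and let $A_t$ be the $t$th evaluated pattern. Increasing $w_p$ by $x$ multiplies the density of the sequence of answers by $\exp(xU-x^2V/2)$, where

$$U=\sum_tc_t\xi_t,\qquad V=\sum_tc_t^2\le\nu:=\frac{Q}{n_0\sigma^2},\qquad c_t=\frac{1_{p\in P_{A_t}}}{\sigma\sqrt{n_{A_t}}}.$$

Each $c_t$ is determined before $\xi_t$ is drawn, so $\mathrm Ee^{xU}\le e^{x^2\nu/2}$ for all $x$. We may thus differentiate under the expectation, obtaining, at every $w$,

$$|\partial^3G/\partial w_p^3|\le\mathrm E|U^3-3UV|=O(\nu^{3/2}).$$

Replace the normal weights by fair signs one at a time. The first two moments agree, so Taylor's theorem bounds the total change in $\mathrm EG$ by $O(n\nu^{3/2})$. Removing the noise from the answers costs another $b$ in the bound and another $\delta$ in probability.

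(c) Take the independent model with $n=m\to\infty$, $\psi=0$, $Q=n+1$ and $n_0=\alpha^kn$, for a fixed integer $k$. One individual's feature set is contained in another's with probability $(1-\alpha(1-\alpha))^m$. With probability tending to 1 no such containment occurs, and then $n$ evaluations reveal every $g_p$.

Use the last evaluation for the pattern of $k$ features that maximizes $\langle g,\hat u_A\rangle$. Here $T=O(\log^2m)$, so by (5) these $\binom mk$ standard normal variables have pairwise correlations at most $\alpha+o(1)$. Comparison with an equicorrelated family, by Slepian's inequality, shows that their maximum is at least $\sqrt{2(1-\alpha-o_P(1))k\log m}$.

On the other hand, $h=\big((1+\eta)/(1-\alpha)+C+o(1)\big)\log m$. For large $k$ the bound in (a) therefore fails with probability tending to 1, although $n_0\ge\alpha^kQ/2$. ∎
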